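# The Stopping Time of Mirror Descent for the Petz–Rényi and Holevo Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blahut–Arimoto-type algorithms on $n$ inputs reach objective error $\varepsilon$ in $O(\varepsilon^{-1}\log n)$ iterations, but they are stopped by a duality gap. We determine how long stopping takes in the worst case. For mirror descent on the Petz–Rényi capacity of order $\alpha\in(0,1)$, the answer is $\varepsilon^{-\max\{2,\,1/(1-\alpha)\}}$, up to a factor $\log n$. At order one, the method and its stopping rule are those of Blahut and Arimoto. There the answer, at any fixed small tolerance, is a tower of exponentials of height $\Theta(n)$. The upper bounds hold for all classical-quantum channels, and the lower bounds use classical channels.

## I. Introduction

The capacity of a channel with $n$ inputs is usually computed by the Blahut–Arimoto (BA) algorithm [1], [2], whose $t$-th iterate is within $(\log n)/t$ of the optimum. The same guarantee holds for classical-quantum (c-q) channels [3], [4]. Each iterate also supplies an upper bound on the capacity and, following Blahut, one stops when the two bounds are close.

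Lai and Cheng [5] carried this scheme over to the Petz–Rényi capacity of a c-q channel $W:x\mapsto W_x$. For $\alpha\in(0,1)$ and the probability simplex $\Delta$, this capacity is
$$
C_\alpha(W)=\frac{\alpha}{\alpha-1}\log\min_{p\in\Delta}S(p),\qquad S(p)\triangleq\operatorname{Tr}\Big[\Big(\sum_xp_xW_x^\alpha\Big)^{1/\alpha}\Big].
$$
They minimize $S$ by entropic mirror descent and give an $O(1/t)$ rate for its values. Their experiments monitor a different quantity, the duality gap $\langle\nabla S(p),p\rangle-\min_x[\nabla S(p)]_x$. We ask how many iterations can pass before this gap first falls to $\varepsilon$.

**Contributions.** For $\alpha\in(0,1)$, put $\kappa\triangleq\max\{2,1/(1-\alpha)\}$. The algorithm stops within $O(\varepsilon^{-\kappa}\log n)$ iterations, and channels with polynomially many inputs in $1/\varepsilon$ force $\Omega(\varepsilon^{-\kappa})$. The exponent diverges as $\alpha\to1$. For the BA algorithm itself, we construct channels with $O(\log^*T)$ inputs and $O(\log T)$ outputs on which the upper bound stays a constant above capacity for $T$ iterations. Here $\log^*$ is the iterated logarithm. Conversely, on every c-q channel the algorithm stops within a tower of height $O(n)$, whatever the output dimension.

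Earlier rates concern the objective or the iterates. Chu, Tseng and Li [6] treat $\alpha\ge1/2$ through Hölder smoothness. Chu and Li [7] extend Arimoto's multiplicative update [8] to c-q channels, with error $O(\log n/(\alpha t))$. Asymptotic BA rates on a fixed channel are studied in [9], and a posteriori certificates are developed in [3], [10]. We know of no earlier determination of the worst-case stopping time.

Our lower bounds exploit the slow recovery of a weight that a multiplicative update has made small. This effect underlies the last-iterate lower bounds for zero-sum games in [11], and the hardness results for adversarially initialized mirror descent in [12]. Here it must be produced by a convex capacity objective, from the uniform distribution, at every iteration up to the horizon.

Sections II and III fix notation and recall known estimates. Section IV treats $\alpha<1$. Sections V and VI prove the upper and lower bounds at order one.

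**Note.** The algorithm in [5] also imposes a floor $p_x\ge\delta$. Lemma 1 makes the floor unnecessary, and we omit it. Finitely many iterates depend continuously on $\delta$, so each hard channel below remains hard for all sufficiently small $\delta>0$. We make no claim about a floor fixed in advance.

## II. Setup and Known Estimates

Logarithms are natural, $n\ge2$, and $e_x$ denotes a vertex of $\Delta$. After restricting the output space, we assume $\sum_xW_x\succ0$.

For $\alpha<1$, set $\beta\triangleq1/\alpha$, $A_x\triangleq W_x^\alpha$ and $M\triangleq\sum_xp_xA_x$. Since $\|A_x\|_\beta=1$, Hölder's inequality gives
$$
[\nabla S(p)]_x=\beta\operatorname{Tr}[M^{\beta-1}A_x]\in[0,\beta].
$$
We write $r\triangleq\min\{1,\beta-1\}$, so that $\kappa=1+1/r$.

For $\alpha=1$, set $\sigma_p\triangleq\sum_xp_xW_x$ and
$$
d_x(p)\triangleq D(W_x\|\sigma_p),\qquad I(p)\triangleq\sum_xp_xd_x(p),\qquad U(p)\triangleq\max_xd_x(p).
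$$
The Holevo capacity $C=\max_pI(p)\le\log n$ satisfies $I(p)\le C\le U(p)$, and $U(p^\star)=C$ at every maximizer $p^\star$.

To treat both cases together, let $(F,L)\triangleq(S,\beta(\beta-1))$ for $\alpha<1$, and $(F,L)\triangleq(-I,1)$ for $\alpha=1$.

**Lemma 1 (Curvature).** *For $p$ in the interior of $\Delta$ and $p'\in\Delta$, the remainder $F(p')-F(p)-\langle\nabla F(p),p'-p\rangle$ lies between $0$ and $L\,D_{\rm KL}(p'\|p)$. For $\alpha<1$ it is also at most $\beta^2\|p'-p\|_1^{1+r}$.*

*Proof.* At order one the remainder is $D(\sigma_{p'}\|\sigma_p)$, and data processing applies [4]. For $\alpha<1$, the function $S$ is convex, and [7, Lemma 14], written for $S$, states that
$$
\nabla^2S(p)\preceq(\beta-1)\operatorname{diag}\big([\nabla S(p)]_x/p_x\big).
$$
This gives the first claim.

For $\beta\le2$, the second claim follows from $\|\nabla S(p')-\nabla S(p)\|_\infty\le\beta\|p'-p\|_1^{\beta-1}$ [6, Lemma 4.1]. For $\beta>2$, the proof of [5, Theorem 1] bounds the second derivative in direction $h$ by $2\beta(\beta-1)\operatorname{Tr}[HM^{\beta-2}H]$, where $H=\sum_xh_xA_x$. By Hölder's inequality, this trace is at most $\|h\|_1^2$. ∎

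## III. The Algorithm and Its Stopping Rule

Starting from the uniform distribution $p^0$, the algorithm iterates
$$
p_x^{t+1}\propto p_x^t\exp\big(-\eta[\nabla F(p^t)]_x\big).
$$
For $\alpha<1$ we fix any $\eta\in(0,1/L]$, and for $\alpha=1$ we take $\eta=1$. The gap and the stopping time are
$$
g(p)\triangleq\max_x\langle\nabla F(p),p-e_x\rangle,\qquad \tau_\alpha(W,\varepsilon)\triangleq\min\{t:g(p^t)\le\varepsilon\}.
$$

At order one this is the BA algorithm, $p_x^{t+1}=p_x^te^{d_x(p^t)}/Z_t$, with $g=U-I$. It is the limit of the case $\eta=1/L$ as $\alpha\to1$, with the gap divided by $L$. Jensen's inequality and Lemma 1 give
$$
I(p^t)\le\log Z_t\le I(p^{t+1}).\tag{1}
$$
Blahut's original rule tests $U(p^t)-\log Z_t$. This lies between $U(p^t)-C$ and $g(p^t)$, so our bounds cover it too.

**Lemma 2 (Standard descent bounds [14]).** *If $p^\star$ minimizes $F$, then*
$$
F(p^t)-F(p^\star)\le\frac{\log n}{\eta t},\qquad D_{\rm KL}(p^\star\|p^t)\le\log n.
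$$

*Proof.* Lemma 1 and the update give, for every $u\in\Delta$,
$$
F(p^{t+1})\le F(p^t)+\langle\nabla F(p^t),u-p^t\rangle+\frac{D_{\rm KL}(u\|p^t)-D_{\rm KL}(u\|p^{t+1})}{\eta}.\tag{2}
$$
Taking $u=p^t$ shows that $F(p^t)$ is nonincreasing. Now take $u=p^\star$, use convexity, and sum. ∎

**Remark 1 (An averaged certificate).** The familiar device of averaging tangent planes [15] avoids all the delays proved below. Put
$$
\underline F_T\triangleq\min_x\frac1T\sum_{t<T}\big[F(p^t)+\langle\nabla F(p^t),e_x-p^t\rangle\big].
$$
Convexity and (2) with $u=e_x$ give $\underline F_T\le F(p^\star)\le F(p^T)\le\underline F_T+(\log n)/(\eta T)$.

## IV. Orders Below One: The Sharp Exponent

In this section, constants depend only on $\alpha$ and $\eta$.

**Theorem 1 (Upper bound).** *For every c-q channel and $t\ge1$,*
$$
g(p^t)\le8\beta^2\Big(\frac{\log n}{\eta t}\Big)^{1/\kappa}.
$$

*Proof.* We use one Frank–Wolfe step, as in [13]. Move a fraction $s$ of the way from $p$ to the vertex attaining $g=g(p)$. Lemma 1 gives $S(p^\star)\le S(p)-sg+4\beta^2s^{1+r}$. The choice $s=(g/(8\beta^2))^{1/r}\le1$ yields $S(p)-S(p^\star)\ge(g/(8\beta^2))^\kappa$. Apply Lemma 2. ∎

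**Theorem 2 (Lower bound).** *For every sufficiently small $\varepsilon$, there is a classical channel with $n\le\varepsilon^{-O(1)}$ inputs and $\tau_\alpha(W,\varepsilon)=\Omega(\varepsilon^{-\kappa})$.*

For each dyadic time scale we use two kinds of input letters. The *drivers* suppress the *probes* and then fade away. The probes keep the gap open while they recover.

*Proof.* We will choose a large constant $K$ and then a small constant $c$. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in $t$ and $j$.

**(i) The channel.** Put
$$
T=c\varepsilon^{-\kappa},\quad T_j=2^{-j}T,\quad w_j=\frac{2^{-\beta}}{20(j+1)^2},\quad \zeta_j=\Big(\frac{K\varepsilon}{w_j}\Big)^{1/r},\quad N=\lceil\varepsilon^{-2\kappa/r}\rceil.
$$
Let $J=O(\log(1/\varepsilon))$ be the last index with $T_J\ge1/\varepsilon$. Then $\sum_{j\le J}\zeta_j/w_j=o(1)$.

There is one distinguished output, with unit vector $\mathbf e$, and a separate block of outputs for each $0\le j\le J$. Define vectors $u_j,f_j$ supported on block $j$ as follows.

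- If $\beta\le2$, the block has one output, $u_j=0$ and $f_j=w_j^\alpha$.
- If $\beta>2$, it has two outputs, $u_j=w_j^\alpha(1,1)$ and $f_j=w_j^\alpha(1,-1)$.

The inputs are of the following types.

| Type | Copies | $\lambda_x$ | $\mu_x$ |
|---|---|---|---|
| background | $N^2$ | $0$ | $0$ |
| driver $j$, for $1\le j\le J$ | $\lceil w_jN^2\rceil$ | $1/T_j$ | $\zeta_j/w_j$ |
| probe $j$, for $0\le j\le J$ | $N$ | $-\varepsilon$ | $1$ |

Assign to $x$ the vector $(\frac12+\lambda_x)\mathbf e+\sum_iu_i+\mu_xf_j$, where $j$ is its index. This vector is nonnegative and has $\ell_\beta$ norm below one. Complete it to a unit vector $A_x$ using a new output private to $x$, and let $W_x=A_x^\beta$ entrywise. There are at most $2N^2$ inputs.

Copies of a type always have equal mass, so $p_x^t\le1/N$. A private output therefore contributes $O(N^{1-\beta})=o(1/T)$ to the gradient $v=\nabla S(p^t)$. Let $\xi_j$ be the sum of $p_x^t\mu_x$ over the letters of index $j$. Then $M$ equals $\frac12+O(\varepsilon)$ on the distinguished output and $u_j+\xi_jf_j$ on block $j$. Hence, for a letter of index $j$,
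$$
v_x-v_{\rm background}=\beta2^{1-\beta}\big[(1+o(1))\lambda_x+\mu_x\psi_j\big],\qquad \psi_j\triangleq2^{\beta-1}w_j\phi(\xi_j).\tag{3}
$$
Here $\phi(\xi)=\xi^{\beta-1}$ if $\beta\le2$, and $\phi(\xi)=(1+\xi)^{\beta-1}-(1-\xi)^{\beta-1}$ otherwise. In both cases there is a constant $\Gamma=\Gamma(\beta)$ such that
$$
K\varepsilon(\xi_j/\zeta_j)^r\le\psi_j\le\Gamma K\varepsilon(\xi_j/\zeta_j)^r.\tag{4}
$$

Write $b$, $bw_jy_j$ and $bz_j$ for the total masses of the background, the drivers $j$ and the probes $j$, with $y_0=0$. Then $\xi_j/\zeta_j=b(y_j+z_j/\zeta_j)$. Initially $z_j=1/N$, and $y_j\in[1,2]$ for $j\ge1$. With $\theta\triangleq\eta\beta2^{1-\beta}$, the update reads
$$
\log\frac{y_j(t+1)}{y_j(t)}=-\theta\Big[\frac{1+o(1)}{T_j}+\frac{\zeta_j\psi_j}{w_j}\Big],\qquad
\log\frac{z_j(t+1)}{z_j(t)}=\theta\big[(1+o(1))\varepsilon-\psi_j\big].\tag{5}
$$

**(ii) Bounds valid at all times.** By (5), $y_j\le2$. We show by induction that $z_j\le4\zeta_j$ for all $j$. These bounds imply $b\ge1/2$. If $z_j\ge2\zeta_j$, then $\psi_j\ge K\varepsilon\ge2\varepsilon$, so $z_j$ decreases. Otherwise it grows by a factor at most $e^{2\theta\varepsilon}\le2$. This closes the induction.

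It follows that $\zeta_j\psi_j/w_j\le6\Gamma(K\varepsilon/w_j)^\kappa$. Since $\inf_j2^jw_j^\kappa>0$, this is at most $1/T_j$ once $c$ is small in terms of $K$. Thus, for $j\ge1$,
$$
e^{-3\theta t/T_j}\le y_j(t)\le2e^{-\theta t/(2T_j)}.\tag{6}
$$

**(iii) Suppression and recovery.** Put
$$
c_1=(e^{-3\theta}/2)^r,\qquad R=(2/\theta)\log\big(4(4\Gamma K)^{1/r}\big).
$$
Fix $K$ so large that $c_1K\ge8\max\{1,R\}$.

Let $j\ge1$. For $t\le T_j$, (4) and (6) give $\psi_j\ge c_1K\varepsilon$, so each of these steps lowers $\log z_j$ by at least $\theta c_1K\varepsilon/2$. Each later step raises it by at most $2\theta\varepsilon$. Hence $z_j\le1/N=o(\zeta_j)$ for all $t\le2RT_j$.

For $t\ge RT_j$, (6) gives $y_j\le\frac12(4\Gamma K)^{-1/r}$. Therefore $\psi_j\le\varepsilon/4$ on $[RT_j,2RT_j]$. These intervals cover $[RT_J,RT]$. For the earlier times $t\le RT_J\le2R/\varepsilon$, we have $z_0\le e^{4\theta R}/N$, and so $\psi_0=o(\varepsilon)$.

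**(iv) The gap.** At every $t\le RT$, some probe $x$ thus has
$$
v_{\rm background}-v_x\ge\beta2^{1-\beta}\big(\tfrac34-o(1)\big)\varepsilon.
$$
The probes have total mass $o(1)$, so (3) also gives $\langle p^t,v\rangle\ge v_{\rm background}-o(\varepsilon)$. Hence $g(p^t)>\beta2^{-\beta}\varepsilon$ for all $t\le RT$. Rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 1 (Stopping complexity, $\alpha<1$).** *For $n\ge\varepsilon^{-a}$, with $a$ a sufficiently large constant, the worst stopping time over channels with at most $n$ inputs is $\Omega(\varepsilon^{-\kappa})$ and $O(\varepsilon^{-\kappa}\log n)$.*

**Remark 2 (The multiplicative update).** Theorem 2 also holds for the update $p_x^{t+1}\propto p_x^tv_x^{-1/(\beta-1)}$ of [7], [8]. Under the bounds of step (ii), all $v_x$ tend to one positive constant as $\varepsilon\to0$. So (5) holds with a different $\theta$ and an overall factor $1+o(1)$, and each estimate above has room for that factor.

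## V. Order One: A Tower Upper Bound

At order one the gradient has no uniform modulus of continuity. We replace it by a comparison under operator domination. The tool is Frenkel's formula [16], in the form stated in [17, Eq. (1)]:
$$
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\sigma)}{\gamma}+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma,\qquad E_\gamma(\rho\|\sigma)\triangleq\operatorname{Tr}(\rho-\gamma\sigma)_+.
$$
The idea of splitting this integral to obtain continuity bounds comes from [17].

**Lemma 3 (Change of reference state).** *Let $\rho,\sigma,\sigma'$ be states with $\sigma'\preceq R\sigma$ and $\frac12\|\sigma-\sigma'\|_1\le\theta$. For every $k>0$,*
$$
D(\rho\|\sigma)\le(1+1/k)\,D(\rho\|\sigma')+R^{k+1}\theta.
$$

*Proof.* We always have $E_\gamma(\sigma\|\rho)\le E_\gamma(\sigma'\|\rho)+\theta$. For $\gamma\le R^{k+1}$, use $E_\gamma(\rho\|\sigma)\le E_\gamma(\rho\|\sigma')+\gamma\theta$. For larger $\gamma$, use $E_\gamma(\rho\|\sigma)\le E_{\gamma/R}(\rho\|\sigma')$. Integration gives
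$$
D(\rho\|\sigma)\le D(\rho\|\sigma')+R^{k+1}\theta+\int_{R^k}^{R^{k+1}}E_\gamma(\rho\|\sigma')\frac{d\gamma}{\gamma}.
$$
Since $E_\gamma$ is nonincreasing in $\gamma$, the last integral is at most $1/k$ times the same integral over $[1,R^k]$. That integral is at most $D(\rho\|\sigma')$. ∎

**Theorem 3 (Tower upper bound).** *For every c-q channel with $n$ inputs and every $\varepsilon\in(0,1]$,*
$$
\tau_1(W,\varepsilon)\le\exp^{\circ3n}\big(\max\{n,1/\varepsilon,20\}\big),
$$
*where $\exp^{\circ m}$ is the $m$-fold iterated exponential.*

*Proof.* Fix a maximizer $p^\star$. Put $y_0=\max\{n,1/\varepsilon,20\}$ and $y_{i+1}=\exp^{\circ3}(y_i)$. Some coordinate of $p^\star$ is at least $1/n$. Hence one of the $n$ disjoint intervals $(1/y_{i+1},1/y_i)$, $0\le i<n$, contains no coordinate of $p^\star$. For this $i$, set $y=y_i$ and $t=\lceil e^{y^4}\rceil$. Then $t\le n^{t+1}\le y_{i+1}\le y_n$.

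We claim that $p^\star\le Rp^t$ coordinatewise, with $R=n^{2y}$.

- Suppose $p_x^\star\ge1/y$. Lemma 2 gives $\sum_{x'}p_{x'}^\star\log(1/p_{x'}^t)\le2\log n$, so $p_x^t\ge1/R$.
- Otherwise $p_x^\star\le n^{-t-1}$. Since $d_x\ge0$ and the normalizer is at most $n$ by (1), each step divides a mass by at most $n$. So $p_x^t\ge n^{-t-1}\ge p_x^\star$.

Thus $\sigma_{p^\star}\preceq R\sigma_{p^t}$. Moreover,
$$
D(\sigma_{p^t}\|\sigma_{p^\star})=\sum_xp_x^td_x(p^\star)-I(p^t)\le C-I(p^t)\le\frac{\log n}{t}.
$$
Apply Pinsker's inequality and Lemma 3 with $\rho=W_x$ and $k=2\varepsilon^{-1}\log n\ge1$. We obtain
$$
g(p^t)\le\frac\varepsilon2+2R^{k+1}\sqrt{\frac{\log n}{t}}.
$$
Finally, $\log R^{k+1}\le8y^2\log^2y$ and $y\ge20$, so the last term is at most $1/(2y)\le\varepsilon/2$. ∎

## VI. Order One: A Tower Lower Bound

We first build two six-input channels that between them keep the gap open throughout $[N^{11},2^N]$. We then combine such channels for different $N$. Asymptotic notation in Subsections A and B refers to $N\to\infty$, uniformly over $t\le e^N$.

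### A. A six-input channel

The inputs are $+$, $-$ and four auxiliary letters $\mathsf c,\mathsf v,\mathsf w,\mathsf z$. The mass of $\mathsf c$ will decay like $1/t$ and serve as a clock, and $\mathsf v$ gains mass in response. The letter $\mathsf w$ compares the two and oscillates in $\log t$. It alternately suppresses $\mathsf z$ quickly and lets it recover slowly.

The outputs are $+$, $-$ and some *special* outputs. Each special output $y$ has an auxiliary *owner* $x$ and a *weight* $\mu_y=W_x(y)$. It may also have:

- a *parent* $x'$ with an *offset* $B_y$, meaning $W_{x'}(y)=\mu_ye^{-B_y}$;
- a *cap* $\Lambda_y$, meaning $W_+(y)=W_-(y)=\mu_ye^{-\Lambda_y}$.

All other entries in column $y$ vanish. Input $\pm$ sends its remaining probability to output $\pm$. Each auxiliary letter splits its remaining probability equally between $+$ and $-$.

Let $\omega_x$ be the total weight owned by $x$, and put
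$$
b_x\triangleq\log2-(1-\omega_x)\log(1-\omega_x).
$$
Fix $\varphi\in\{0,60\}$. Set $a_k=120k+\varphi$ for $1\le k\le N$, and $\varepsilon_1=e^{-125}$. The channel $V_{N,\varphi}$ has the following special outputs.

| Owner | Number | Weight | Parent | Offset | Cap |
|---|---|---|---|---|---|
| $\mathsf c$ | $1$ | $N^{-2}$ | none | none | $\Lambda\triangleq b_{\mathsf c}N^2$ |
| $\mathsf v$ | $1$ | $N^{-3}$ | none | none | none |
| $\mathsf v$ | $2N$ | $N^{-4}$ | $\mathsf c$ | $N^2$ | $\Lambda+N^2+a_k\pm30$ |
| $\mathsf w$ | $1$ | $N^{-8}/2$ | none | none | none |
| $\mathsf w$ | $N$ | $N^{-4}$ | $\mathsf c$ | $N^2$ | $\Lambda+N^2+a_k$ |
| $\mathsf w$ | $1$ | $N^{-3}/2$ | $\mathsf v$ | $(2b_{\mathsf w}-b_{\mathsf v})N^3-60/N$ | none |
| $\mathsf z$ | $1$ | $N^{-4}/70$ | $\mathsf w$ | $N^2$ | $70N^4(\log2+\varepsilon_1)$ |

For large $N$ we have $\omega_x\le N^{-2}$ and $b_x=\log2+o(1)$. All offsets and caps lie in $[N^2/2,N^5]$.

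### B. Dynamics of the auxiliary letters

By symmetry, $p_+^t=p_-^t$. Define the *depth* of an auxiliary letter by
$$
s_x(t)\triangleq\log\frac{p_+^t+p_-^t}{p_x^t}.
$$
We use the soft minimum $a\sqcap b\triangleq-\log(e^{-a}+e^{-b})$. It is associative, is 1-Lipschitz in each argument, and satisfies
$$
\min\{a,b\}-a\sqcap b=\log(1+e^{-|a-b|}).\tag{7}
$$
For a special output $y$ with parent $x'$, put $m_y\triangleq(s_{x'}+B_y)\sqcap\Lambda_y$. A missing parent or cap is read as $+\infty$.

**Lemma 4 (Depth recursion).** *For $t\le e^N$ we have $0\le s_x(t)\le t+1$. For $N^2\le t\le e^N$ we have $s_x(t)\ge N^2/4$ and*
$$
s_x(t+1)=s_x(t)+b_x-\sum_{y\text{ owned by }x}\mu_y\big(s_x(t)\sqcap m_y(t)\big)+O(e^{-3N}).\tag{8}
$$
*For $t<N^2$, (8) holds with "$\le$".*

*Proof.* Suppose all depths lie in $[0,t+1]$, as they do at $t=0$. Let $q$ be the output distribution divided by $p_+^t+p_-^t$, and put $\tilde d_x=\sum_yW_x(y)\log(W_x(y)/q_y)$. The rescaling shifts all divergences equally, so the increment of $s_x$ is $\tilde d_+-\tilde d_x$.

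A special output owned by $x$ has $q_y=\mu_y\exp(-(s_x\sqcap m_y))$. The entries of the other inputs in this column are at most $e^{-N^2/2}$, and they multiply logarithms of size $O(e^N)$. Put $Q=\sum_x(1-\omega_x)e^{-s_x}\in[0,4]$. Up to errors $O(e^{-3N})$, we then have $2q_\pm=1+Q$ and
$$
\tilde d_+=\log\frac2{1+Q},\qquad \tilde d_x=(1-\omega_x)\log\frac{1-\omega_x}{1+Q}+\sum_{y\text{ owned by }x}\mu_y(s_x\sqcap m_y).
$$
This gives (8) with the extra term $-\omega_x\log(1+Q)$ on the right.

Since $-\log3\le s_x\sqcap m_y\le s_x$, it follows that
$$
(1-N^{-2})s_x(t)+\tfrac12\le s_x(t+1)\le s_x(t)+1.
$$
This continues the induction and gives $s_x\ge N^2/4$ for $t\ge N^2$. From then on, the extra term is $O(e^{-3N})$. ∎

**Lemma 5 (The clock).** *Let $h\triangleq s_{\mathsf c}-\Lambda$. For $N^3\le t\le e^N$,*
$$
|h(t)-\log(t/N^2)|\le2,\qquad |h(t+1)-h(t)|\le5/t.
$$

*Proof.* For $\mathsf c$, (8) becomes
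$$
h(t+1)=h(t)+N^{-2}\log(1+e^{-h(t)})+O(e^{-3N}).
$$
Put $u=e^h$. Bernoulli's inequality gives $u(t+1)\le(u(t)+N^{-2})(1+O(e^{-3N}))$ from time zero. Hence $u(t)\le2(t+1)/N^2$.

While $t\ge N^2$ and $h<0$, each step raises $h$ by at least $\frac12N^{-2}\max\{|h|,\log2\}$. Since $h\ge-N^2$, it is nonnegative by time $O(N^2\log N)$. Thereafter $u\log(1+1/u)\ge\log2$, so $u$ gains at least $N^{-2}/2$ per step. Thus $u(t)\ge t/(4N^2)$ for $t\ge N^3$. Both claims follow. ∎

**Lemma 6 (The oscillator).** *Let $\Theta(h)\triangleq\sum_k(30-|h-a_k|)_+$. For $2N^{10}\le t\le e^N$,*
$$
\big|N^{-4}s_{\mathsf w}(t)-60+\Theta(\log(t/N^2))\big|\le5.
$$

*Proof.* **(i) Tracking.** Let $x\in\{\mathsf v,\mathsf w\}$, and let $\gamma$ be the weight of its private output. Put $E_x=(b_x-\sum_y\mu_ym_y)/\gamma$, summing over its other owned outputs. Then (8) reads
$$
s_x(t+1)=(1-\gamma)s_x+\gamma E_x+\sum_y\mu_y(m_y-s_x\sqcap m_y)+O(e^{-3N}).\tag{9}
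$$
Suppose that, from some time $t_0\ge N^2$ on:

- $N^5\ge E_x(t)\ge E_0\ge\max_ym_y(t)+2N^2$, with $E_0$ independent of $t$;
- a sequence $\hat E$ satisfies $|E_x-\hat E|\le\delta_1\le N^5$ and $|\hat E(t+1)-\hat E(t)|\le\delta_2$.

The sum in (9) is nonnegative, so $s_x\ge E_0-1$ from time $t_0+N/\gamma$ on. By (7), the sum is then at most $e^{-N^2}$. Each further step multiplies $|s_x-\hat E|$ by $1-\gamma$ and adds at most $\gamma\delta_1+\delta_2+O(e^{-3N})$. The starting error is $O(e^N)$, and hence
$$
|s_x-\hat E|\le\delta_1+\delta_2/\gamma+O(e^{-N})\qquad\text{for }t\ge t_0+3N/\gamma.\tag{10}
$$

**(ii) The letter $\mathsf v$.** An output with parent $\mathsf c$ and cap $\Lambda+N^2+a$ has
$$
m_y=\Lambda+N^2+h\sqcap a\in[0,2N^2].
$$
Thus $N^3/2\le E_{\mathsf v}\le N^3$. By Lemma 5, the increments of $E_{\mathsf v}$ are $O(1/t)$. Apply (10) with $t_0=N^5$, $E_0=N^3/2$ and $\hat E=E_{\mathsf v}$. We get $|s_{\mathsf v}-E_{\mathsf v}|=O(N^{-2})$ for $t\ge2N^5$.

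**(iii) The letter $\mathsf w$.** Substituting the table entries gives
$$
E_{\mathsf w}=N^4\big(60+\Phi(h)\big)-N^5(s_{\mathsf v}-E_{\mathsf v}),
$$
where
$$
\Phi(h)\triangleq\sum_k\big[h\sqcap(a_k-30)+h\sqcap(a_k+30)-2(h\sqcap a_k)\big].
$$
With ordinary minima, $\Phi$ would equal $-\Theta$. The breakpoints are at least $30$ apart, so (7) gives $|\Phi+\Theta|\le2$.

For $t\ge N^{10}$, all the $m_y$ entering $E_{\mathsf w}$ are at most $2N^3$. Apply (10) with $t_0=N^{10}$, $E_0=N^4$ and $\hat E=N^4(60+\Phi(h))$. Step (ii) gives $\delta_1=O(N^3)$. Since $\Phi$ is $4N$-Lipschitz, Lemma 5 gives $\delta_2=O(N^{-5})$. Hence $s_{\mathsf w}=\hat E+O(N^3)$ for $t\ge2N^{10}$. The claim follows from Lemma 5, because $\Theta$ is 1-Lipschitz. ∎

**Lemma 7 (An exponentially long window).** *For all large $N$ and every $t\in[N^{11},2^N]$, at least one of $V_{N,0}$ and $V_{N,60}$ satisfies $U(p^t)\ge C+\varepsilon_1/2$.*

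*Proof.* The sets $\{\Theta>0\}$ for the two values of $\varphi$ are disjoint. Choose $\varphi$ so that $\Theta(\log(t/N^2))=0$. Let $t_*$ be the largest of the numbers $N^2e^{a_k}$ not exceeding $t$. Then $t_*\ge e^{-120}t\ge4N^{10}$.

During $[t_*/2,t_*]$, Lemma 6 gives $s_{\mathsf w}\le36N^4$. By (8), each of these steps increases $s_{\mathsf z}$ by at least $\log2-36/70-o(1)>1/6$. Because of the cap, no later step decreases it by more than $2\varepsilon_1$. Therefore
$$
s_{\mathsf z}(t)\ge t_*/13-2\varepsilon_1e^{120}t_*\ge t_*/20.
$$

At time $t$, Lemma 6 gives $s_{\mathsf w}\ge55N^4$. So both $s_{\mathsf z}$ and $s_{\mathsf w}$ exceed the cap of the output owned by $\mathsf z$, which is below $49N^4$. The soft minimum in (8) is then within $\log3$ of that cap, and
$$
s_{\mathsf z}(t+1)-s_{\mathsf z}(t)=-\varepsilon_1+o(1).
$$
Since $p_++p_-=1-o(1)$ at both times, (1) and Lemma 2 give
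$$
d_{\mathsf z}(p^t)=\log Z_t+\log(p_{\mathsf z}^{t+1}/p_{\mathsf z}^t)\ge C+\varepsilon_1-o(1).\qquad∎
$$

### C. Sums of channels

The sum of several channels places them on disjoint input and output alphabets. If the summands have capacities $C_i$, the sum has capacity $C=\log\sum_ie^{C_i}$.

**Lemma 8 (Gaps in a sum).** *Suppose each summand has at most six inputs, and let $U_i^t$ be its upper bound after $t$ BA iterations run on it alone. Then the iterates on the sum satisfy*
$$
U(p^t)-C\ge\sum_ie^{C_i-C}(U_i^t-C_i)\qquad(t\ge0),\tag{11}
$$
$$
U(p^t)-C\ge\max_i(U_i^t-C_i)-\frac{\log6}{t-1}\qquad(t\ge2).\tag{12}
$$

*Proof.* Let $\pi_i^t$ be the mass of summand $i$. For a letter of this summand, $d_x$ is its divergence within the summand minus $\log\pi_i^t$. Hence the conditional distributions follow their own BA iterations, with normalizers $Z_{i,t}$, and
$$
\pi_i^{t+1}=\frac{Z_{i,t}}{\sum_jZ_{j,t}},\qquad U(p^t)=\max_i\big(U_i^t-\log\pi_i^t\big).
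$$
Averaging $e^{U_i^t}/\pi_i^t$ under $\pi^t$ gives $e^{U(p^t)}\ge\sum_ie^{U_i^t}$. Jensen's inequality then yields (11). By (1) and Lemma 2, $C_i-(\log6)/(t-1)\le\log Z_{i,t-1}\le C_i$, which yields (12). ∎

**Theorem 4 (Tower lower bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $T\ge2$, some classical channel with $O(\log^*T)$ inputs and $O(\log T)$ outputs satisfies*
$$
U(p^t)\ge C+\varepsilon_0\qquad\text{for all }0\le t\le T.
$$
*Its entries can be taken rational, with total bit length polynomial in $\log T$.*

*Proof.* Fix $N_0\ge100$ so large that Lemma 7 holds for all $N\ge N_0$ and $(\log6)/(N_0^{11}-1)\le\varepsilon_1/4$. Put $N_1=\lceil\log_2T\rceil$ and $N_{i+1}=\lceil11\log_2N_i\rceil$. Stop at the first $N_m\le N_0$, and replace it by $N_0$. Then $m=O(\log^*T)$ and $\sum_iN_i=O(\log T)$. The intervals $[N_i^{11},2^{N_i}]$ cover $[N_0^{11},T]$.

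Take the sum of the $2m$ channels $V_{N_i,\varphi}$ and $2m$ copies of the Z-channel with rows $(1,0)$ and $(\frac12,\frac12)$. Lemma 7 and (12) give $U(p^t)-C\ge\varepsilon_1/4$ on $[N_0^{11},T]$.

The Z-channels cover the earlier times. On a Z-channel, the odds $o$ of the second input evolve by $o\mapsto\frac12\sqrt{o(2+o)}$, starting from $1$. This map is strictly increasing and fixes the optimal odds $2/3$, so the iterates are never optimal. Hence, for this channel and every $t$,
$$
U(p^t)-C\ge\sum_xp_x^\star d_x(p^t)-C=D(\sigma_{p^\star}\|\sigma_{p^t})>0.
$$
Let $\varepsilon_2>0$ be the minimum of this quantity over $t\le N_0^{11}$. Every summand has $1\le e^{C_i}\le6$, so the Z-channels carry at least $1/7$ of the weight in (11). We may take $\varepsilon_0=\min\{\varepsilon_1/4,\varepsilon_2/7\}$.

Finally, moving each offset and cap by at most $e^{-3N}$ affects only the error term in (8). Thus all $e^{-B_y}$ and $e^{-\Lambda_y}$ can be rounded to rationals with $O(N^5)$ bits. ∎

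**Corollary 2 (Stopping complexity, $\alpha=1$).** *Fix $\varepsilon\in(0,\varepsilon_0)$. Let $\tau^*(n)$ be the supremum of $\tau_1(W,\varepsilon)$ over classical channels, or over c-q channels, with at most $n$ inputs. Then*
$$
\log^*\tau^*(n)=\Theta(n).
$$

On the channels of Theorem 4, the objective is within $\varepsilon_0$ of capacity after $O(\log\log^*T)$ iterations. The delay comes entirely from the upper bound, and keeping the best upper bound seen so far does not shorten it.

## VII. Conclusion

The duality gap at the current iterate can lag far behind the objective error. For $\alpha<1$ its worst-case stopping exponent is exactly $\max\{2,1/(1-\alpha)\}$, with a factor $\log n$ left between our bounds. For the BA algorithm, the worst-case stopping time is finite for each $n$ and grows as a tower of height $\Theta(n)$. The hard channels are specially designed, and we have not optimized the very small constant $\varepsilon_0$. Storing one running sum of gradients, as in Remark 1, guarantees termination in $O(\varepsilon^{-1}\log n)$ iterations at every order.
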